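# On the Hardness of Markovian Bandits with One-Step Transition Look-Ahead

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transition look-ahead in Markovian bandits, where each action advances one of several independent Markov chains. Each ingredient is tractable alone: Gittins indices solve bandits without look-ahead, and Pla et al. (2026a) solve tabular MDPs with one-step look-ahead by linear programming. We prove that the combination is EXPTIME-complete, for every fixed discount factor and for the average reward, even when every arm has a bounded number of states. We deduce, without any complexity assumption, that running their linear program on the full product state space is optimal up to the degree of the polynomial. Approximating the value to inverse-polynomial accuracy is PSPACE-hard. At a fixed discount factor, approximation takes time $N^{\Theta(\log N)}$ on inputs of length $N$, under the randomized exponential time hypothesis.

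## 1 INTRODUCTION

Planning in a Markov decision process (MDP) takes time polynomial in the number of states. For a system with many components this number is exponential, so efficient planning must exploit structure. The classical success is the *Markovian bandit*. The agent faces $n$ independent Markov chains, called arms, and advances one per step while the others rest. It is optimal to compute an index for each arm separately and to pull an arm of largest index (Gittins, 1979).

With *transition look-ahead* of depth $\ell$, the agent sees before acting where each sequence of $\ell$ actions would lead. In a bandit with $\ell=1$, it sees the state to which each arm would move if pulled now. For instance, a crew shared by several projects learns each morning what a day's work would achieve on each of them. The arms remain independent, and so do their previews. We ask whether planning can still avoid the product state space.

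**Related Work and Contribution.** We show that it cannot.

- Exact planning with $\ell=1$ is EXPTIME-complete under the discounted and average-reward criteria, with arms of bounded size. The discounted result holds for every fixed discount factor and extends to every fixed $\ell\ge1$ (Theorems 1 and 2).
- Every exact deterministic algorithm needs time at least a fixed power of the number of product states (Corollary 1). Finding one optimal pull is also EXPTIME-hard (Corollary 2).
- Inverse-polynomial accuracy is PSPACE-hard, and it requires quasi-polynomial time at a fixed discount factor under the exponential time hypothesis. In the discounted setting both bounds are tight (Theorems 3 and 4).

The closest work is Pla et al. (2026a). For tabular MDPs, they prove that planning is polynomial for $\ell=1$ and NP-hard for $\ell\ge2$, and they name factored dynamics as a structure that might restore tractability. We show that, when the input is the factored description, the boundary for bandits lies one step earlier, between $\ell=0$ and $\ell=1$. Pla et al. (2026b) extend NP-hardness for $\ell\ge2$ to every fixed discount factor. They also give an approximation scheme that is polynomial in the number of states, the inverse accuracy and the horizon. Theorems 3 and 4 exclude a factored analogue under standard assumptions. Other work treats learning with one-step look-ahead (Merlis, 2024) and look-ahead used in blocks (Merlis, 2026; Lu et al., 2026).

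A second line of work studies the limits of index policies. Dayanik et al. (2008) show that no index policy is always optimal when arms are intermittently available. Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard and that controlling queueing networks is EXPTIME-complete. General factored MDPs are also EXPTIME-complete (Littman, 1997). These hardness proofs use components that interact or that move when they are not selected. In our problem, only the preview of an unselected arm changes.

Our reduction therefore has to create the interaction out of information. Mehta et al. (2020), on whom Pla et al. (2026a) rely, observed that the second-order terms of an expected maximum can encode the edges of a graph, up to an error. We make this idea exact: any polynomial of bounded degree in the arm states equals an expected maximum of independent prizes, up to an affine change. The rest of the reduction follows the usual route from alternation to games (Chandra et al., 1981; Stockmeyer and Chandra, 1979). Its program counter is in the spirit of Dijkstra's (1974) token rings.

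## 2 PROBLEM FORMULATION

### 2.1 Markovian bandits and evaluation criteria

A bandit is a list of arms $(\mathcal S_i,P_i,r_i)_{i\in[n]}$. Each $P_i$ is a Markov kernel on a finite set $\mathcal S_i$, and $r_i:\mathcal S_i\to[0,2]$. Write $s^{i\leftarrow u}$ for the vector $s$ with coordinate $i$ replaced by $u$. The bandit defines the MDP

$$
\mathcal S=\prod_i\mathcal S_i,\qquad \mathcal A=[n],\qquad r(s,i)=r_i(s_i),\qquad P(s^{i\leftarrow u}\mid s,i)=P_i(u\mid s_i).
$$

**Discounted return.** The agent maximizes $\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$. Without look-ahead, the indices and the optimal value are computable in polynomial time (Whittle, 1980; Katehakis and Veinott, 1987).

**Average reward criterion.** The agent maximizes $\liminf_T\frac1T\mathbb E\sum_{t<T}r(s_t,a_t)$. A policy may ignore an arm, so the unichain assumption is unsuitable here. We require instead that every $P_i$ be irreducible. Without look-ahead, the optimal gain is then the largest stationary mean reward of an arm.

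### 2.2 Transition look-ahead

We use the model of Pla et al. (2026a), in the notation of Pla et al. (2026b). Successors $\Theta_t(s,a)\sim P(\cdot\mid s,a)$ are drawn independently for all $t,s,a$, and $s_{t+1}=\Theta_t(s_t,a_t)$. Before acting at time $t$, the agent sees the tree of states reached from $s_t$ through $\Theta_t,\dots,\Theta_{t+\ell-1}$. These trees are the states of a finite *augmented MDP*.

We write $v^*_\gamma(s;\ell)$ and $g^*(s;\ell)$ for the optimal return and gain from $s$, averaged over the initial tree.

**Remark 1.** For $\ell=1$, the previews of the unpulled arms are redrawn at each step. If they persisted until used, a state together with its preview would again be a rested arm, and Gittins's theorem would apply.

### 2.3 Decision problems

The depth $\ell$ is fixed. A bandit is given as its list of arms, with rational numbers in binary, and $N$ denotes the input length.

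**Definition 1 (Bandit $\ell$-DVDP).** Given a bandit, a state $s_0$, a discount factor $\gamma$ and a threshold $\theta$, decide whether $v_\gamma^*(s_0;\ell)\ge\theta$.

**Definition 2 (Bandit $\ell$-ARDP).** Given a bandit with irreducible arms, $s_0$ and $\theta$, decide whether $g^*(s_0;\ell)\ge\theta$.

The *approximate* versions ask for the optimal value within an additive error $\varepsilon$. Their input includes $\lceil1/\varepsilon\rceil$ in unary and, in the discounted case, $\lceil1/(1-\gamma)\rceil$ in unary.

## 3 EXACT PLANNING WITH TRANSITION LOOK-AHEAD

Throughout, $q_0$ is an absolute constant, which we have not optimized.

**Theorem 1 (EXPTIME-completeness, discounted).** *For every fixed $\ell\ge1$ and rational $\gamma\in(0,1)$, Bandit $\ell$-DVDP is EXPTIME-complete, even with at most $q_0\ell$ states per arm.*

*Proof sketch.* Consider a *coupled system*, which moves like a bandit with one-step look-ahead but pays a cost $\Phi(x)$ depending on the whole configuration $x$. Local costs can force such a system to run an alternating Turing machine. The cost can then be avoided forever exactly when the machine accepts.

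To remove the coupling, we let each arm occasionally show a *prize*, which can be collected without changing $x$. The agent takes the largest prize on display. Its expectation is an integral of the product of the arms' distribution functions.

Let $\chi_1,\chi_2$ indicate given states of two arms. At one prize level, multiply their distribution functions by $1+\delta\chi_1$ and $1+\delta\chi_2$. At another, use $1-\delta\chi_1$ and $1-\delta\chi_2$. The two products add up to

$$
2+2\delta^2\chi_1\chi_2 .
$$

This creates an interaction between the two arms with no error term. Repeating the construction makes the expected best prize exactly $\mu-\eta\Phi(x)$. The full proof is in Appendices S1–S3. ∎

**Theorem 2 (EXPTIME-completeness, average reward).** *Bandit $1$-ARDP is EXPTIME-complete, even with at most $q_0$ states per arm.*

*Proof sketch.* Pla et al. (2026a) pass from discounted to average reward by a global random reset, which a bandit cannot perform. We build a restart into the simulated machine instead. On a rejected input, cost then recurs from every configuration, including those reached by breaking the rules. See Appendices S2.2 and S3. ∎

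Applied to the product MDP, Theorem 1 of Pla et al. (2026a) solves Bandit $1$-DVDP in time polynomial in $|\mathcal S|$ and $N$. Only the degree of this polynomial can be improved.

**Corollary 1 (The product space is unavoidable).** *There is $c_0>0$ such that no deterministic algorithm solves Bandit $1$-DVDP, at any fixed $\gamma$, in time $|\mathcal S|^{c_0}\,\mathrm{poly}(N)$. The same holds for Bandit $1$-ARDP.*

Gittins's theorem concerns actions rather than values, and these are hard too.

**Corollary 2 (Optimal pulls).** *Fix $\ell\ge1$ and $\gamma$. Computing an optimal action from a bandit, its state and its look-ahead is EXPTIME-hard. In particular, no rule computable in deterministic polynomial time is always optimal.*

## 4 APPROXIMATE PLANNING WITH TRANSITION LOOK-AHEAD

The value gaps in Section 3 can be doubly exponentially small. Hardness persists at inverse-polynomial accuracy.

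**Theorem 3 (PSPACE-hardness).** *For every fixed $\ell\ge1$, approximate discounted planning is PSPACE-hard and can be done in polynomial space. For $\ell=1$, approximate average-reward planning is PSPACE-hard. Both lower bounds hold with at most $q_0\ell$ states per arm.*

*Proof sketch.* Replace the alternating machine by a public-coin interactive proof. On a rejected input, cost is now incurred within polynomially many steps with constant probability. The prize construction shrinks this gap by only a polynomial factor. See Appendix S4. ∎

When $\gamma$ is fixed, sparse sampling (Kearns et al., 2002) takes quasi-polynomial time. It ignores the bandit structure, yet its exponent has the right order.

**Theorem 4 (Fixed discount factor).** *Fix $\ell\ge1$ and $\gamma$. Approximate discounted planning can be done in randomized time $N^{O(\log N)}$. Under the randomized exponential time hypothesis, it cannot be done in randomized time $N^{o(\log N)}$.*

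The proof is in Appendix S5. This lower bound uses arms of polynomial size.

## 5 CONCLUSION AND FUTURE WORK

The tractability of one-step look-ahead does not extend from tabular MDPs to Markovian bandits. Choosing the best of several independent previews couples the arms strongly enough to simulate any exponential-time computation.

Three questions remain open. The first is the smallest arm size for which the problem is hard. The second is whether a polynomial-time scheme achieves every *constant* accuracy for the average reward. The third is the average-reward problem for $\ell\ge2$, since our method of neutralizing deeper look-ahead uses discounting.

## References

- Chandra, A., Kozen, D., and Stockmeyer, L. (1981). Alternation. *J. ACM* 28.
- Dayanik, S., Powell, W., and Yamazaki, K. (2008). Index policies for discounted bandit problems with availability constraints. *Adv. Appl. Probab.* 40.
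- Dijkstra, E. (1974). Self-stabilizing systems in spite of distributed control. *Commun. ACM* 17.
- Gittins, J. (1979). Bandit processes and dynamic allocation indices. *J. R. Stat. Soc. B* 41.
- Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63.
- Katehakis, M. and Veinott, A. (1987). The multi-armed bandit problem: decomposition and computation. *Math. Oper. Res.* 12.
- Kearns, M., Mansour, Y., and Ng, A. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.* 49.
- Littman, M. (1997). Probabilistic propositional planning: representations and complexity. *AAAI*.
- Lu, C., Chen, Z., Li, T., Wu, C., and Wierman, A. (2026). Reinforcement learning with multi-step transition predictions: a Bellman theory. arXiv:2610.32887.
- Mehta, A., Nadav, U., Psomas, A., and Rubinstein, A. (2020). Hitting the high notes: subset selection for maximizing expected order statistics. *NeurIPS*.
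- Merlis, N. (2024). Reinforcement learning with lookahead information. arXiv:2406.02258.
- Merlis, N. (2026). Reinforcement learning with multi-step lookahead information via adaptive batching. arXiv:2601.10418.
- Papadimitriou, C. and Tsitsiklis, J. (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* 24.
- Pla, C., Richard, H., Abeille, M., Merlis, N., and Perchet, V. (2026a). On the hardness of reinforcement learning with transition look-ahead. *AISTATS*. arXiv:2510.19372.
- Pla, C., Richard, H., Abeille, M., and Perchet, V. (2026b). Near-optimal reinforcement learning with multi-step transition lookahead. arXiv:2609.11807.
- Puterman, M. (1994). *Markov Decision Processes*. Wiley.
- Shamir, A. (1992). IP = PSPACE. *J. ACM* 39.
- Stockmeyer, L. and Chandra, A. (1979). Provably difficult combinatorial games. *SIAM J. Comput.* 8.
- Whittle, P. (1980). Multi-armed bandits and the Gittins index. *J. R. Stat. Soc. B* 42.

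## S1 Coupled systems and prizes

### S1.1 Coupled systems

A *coupled system* has $n$ components, with Markov kernels $K_i$ on finite sets $X_i$. It also has a cost on $X=\prod_iX_i$ of the form

$$
\Phi(x)=\Phi_0+\sum_{c=1}^m\sigma_c\prod_{i\in I_c}\mathbf 1\{x_i=u_{c,i}\},\qquad \sigma_c\in\{-1,1\},\quad 1\le|I_c|\le d .
$$

Here $\Phi_0$ is an integer, $m\ge1$, and $d$ is a constant; $d=5$ suffices for all our uses. Let $\Delta$ be the largest number of terms involving one component. Write $\operatorname{sp}(f)=\max f-\min f$, so that $\operatorname{sp}(\Phi)\le m$.

In each round, a controller pays $\Phi(x)$ and sees independent draws $y_i\sim K_i(\cdot\mid x_i)$. It must then choose one $i$ and move to $x^{i\leftarrow y_i}$. Define

$$
(\mathcal Tf)(x)=\mathbb E\min_if(x^{i\leftarrow y_i}).
$$

The least expected $\beta$-discounted cost $C_\beta$ satisfies

$$
C_\beta=\Phi+\beta\,\mathcal TC_\beta,\qquad \operatorname{sp}(C_\beta)\le \frac m{1-\beta}. \tag{S1}
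$$

**Lemma S1.** *Suppose every $K_i$ is irreducible. Let the integer $D\ge1$ bound the sum over $i$ of the largest expected hitting time of $K_i$. Then there exist $c^*$ and $h$ with*

$$
c^*+h=\Phi+\mathcal Th,\qquad \operatorname{sp}(h)\le mD,
$$

*and $(1-\beta)C_\beta(x)\to c^*$ for all $x$ along a sequence $\beta\to1$.*

*Proof.* After shifting $\Phi$, we may assume $0\le\Phi\le m$. The controller can go from $x$ to any $x'$ in expected time at most $D$: it ignores the draws and moves each component in turn until that component hits its target. Hence $C_\beta(x)\le mD+C_\beta(x')$.

Fix $x^0$ and put $h_\beta=C_\beta-C_\beta(x^0)$. By (S1),

$$
(1-\beta)C_\beta(x^0)+h_\beta=\Phi+\beta\mathcal Th_\beta .
$$

All terms are bounded uniformly in $\beta$, so we can pass to a convergent subsequence. ∎

### S1.2 The cost as an expected maximum

Put $L=1+\sum_c2^{|I_c|-1}$ and $\delta=1/(8nL)$.

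**Lemma S2 (Exact prizes).** *Given a rational $0<\eta\le\delta^d/(2L)$, one can compute in polynomial time*

- *prizes $0=w_0<w_1<\dots<w_L\le1$ with $w_1\ge1/(2L)$,*
- *sets $H_i\subseteq[L]$ with $|H_i|\le2^d\Delta$, and laws $\nu_{i,u}$ for $u\in X_i$, each with support exactly $\{0\}\cup H_i$,*
- *rationals $\mu$ and $\rho\in[1/2,1]$,*

*such that, for every $x\in X$ and independent $J_i\sim\nu_{i,x_i}$,*

$$
\mathbb P(J_1=\dots=J_n=0)=\rho,\qquad \mathbb E\max_iw_{J_i}=\mu-\eta\,\Phi(x).
$$

*Proof.* **Levels.** Identify the levels $j=2,\dots,L$ with the pairs $(c,\tau)$, where $\tau\in\{-1,1\}^{I_c}$ and $\prod_i\tau_i=\sigma_c$. Level $(c,\tau)$ *involves* the components in $I_c$. Levels $1$ and $L+1$ involve none.

For each $c$, choose numbers $\delta_{c,i}\in(0,\delta]$ for $i\in I_c$ such that

$$
2^{|I_c|-1}\prod_{i\in I_c}\delta_{c,i}=2L\eta .
$$

To do so, set all but one equal to $\delta$. The last is at most $\delta$ because $2L\eta\le\delta^d$. If level $j=(c,\tau)$ involves $i$, put

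$$
f_{i,j}(u)=\tau_i\,\delta_{c,i}\,\mathbf 1\{u=u_{c,i}\}.
$$

Otherwise put $f_{i,j}=0$.

**Laws.** Let $H_i$ consist of $j-1$ and $j$ for every level $j$ involving $i$. Then $|H_i|\le2^d\Delta$. For $1\le j\le L+1$, define

$$
b_{i,j}=1-4\delta\,|\{j'\in H_i:j'\ge j\}|,\qquad F_{i,j}(u)=b_{i,j}\,(1+f_{i,j}(u)).
$$

Note that $b_{i,j}\in[1-\frac1{2n},1]$ and $F_{i,L+1}=1$. Set

$$
\nu_{i,u}(0)=F_{i,1}(u)=b_{i,1},\qquad \nu_{i,u}(j)=F_{i,j+1}(u)-F_{i,j}(u)\quad(j\in[L]).
$$

If $j\notin H_i$, then neither $j$ nor $j+1$ involves $i$, and $b_{i,j}=b_{i,j+1}$, so $\nu_{i,u}(j)=0$. If $j\in H_i$, then $\nu_{i,u}(j)\ge4\delta-2\delta>0$. Thus $\nu_{i,u}$ is a probability law with the stated support, and $\mathbb P(J_i<j)=F_{i,j}(x_i)$.

**Prizes.** Let $B_j=\prod_ib_{i,j}\in[1/2,1]$. Put $\rho=B_1$ and $w_j-w_{j-1}=1/(2LB_j)$. The bounds on the prizes and the first identity follow. By independence,

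$$
\mathbb E\max_iw_{J_i}=\sum_{j=1}^L(w_j-w_{j-1})\Big(1-\prod_iF_{i,j}(x_i)\Big)=w_L-\frac1{2L}\sum_{j=1}^L\prod_i\big(1+f_{i,j}(x_i)\big).
$$

Fix $c$ and expand the products at its levels. For $\emptyset\ne I\subsetneq I_c$, the sum of $\prod_{i\in I}\tau_i$ over these levels is zero. Indeed, flipping one sign inside $I$ and one outside permutes the levels and negates the summand. Only $I=\emptyset$ and $I=I_c$ remain, so the levels of $c$ contribute

$$
2^{|I_c|-1}+2L\eta\,\sigma_c\prod_{i\in I_c}\mathbf 1\{x_i=u_{c,i}\}.
$$

Level $1$ contributes $1$. The total is $L+2L\eta(\Phi(x)-\Phi_0)$, which gives the second identity with $\mu=w_L-\frac12+\eta\Phi_0$. ∎

An *offer* of component $i$ in state $u$ is a pair $(J,Y)$ drawn as follows. First draw $J\sim\nu_{i,u}$. If $J\ge1$, set $Y=u$. If $J=0$, draw $Y\sim K_i(\cdot\mid u)$. An offer is therefore either a prize or a move.

**Lemma S3.** *Let $(J_i,Y_i)$ be independent offers at $x$, and let $f:X\to\mathbb R$ satisfy $\operatorname{sp}(f)\le1/(2L)$. Then*

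$$
\mathbb E\max_i\big\{w_{J_i}-f(x^{i\leftarrow Y_i})\big\}=\mu-\eta\Phi(x)-(1-\rho)f(x)-\rho\,(\mathcal Tf)(x).
$$

*Proof.* Suppose some $J_i\ge1$. A move scores at most $w_1-f(x)$, so the maximum equals $\max_iw_{J_i}-f(x)$.

Otherwise, $\max_iw_{J_i}=0$ and the maximum equals $-\min_if(x^{i\leftarrow Y_i})$. This case has probability $\rho$. Conditionally on it, the $Y_i$ are independent with laws $K_i(\cdot\mid x_i)$. Take expectations and apply Lemma S2. ∎

## S2 From coupled systems to bandits

### S2.1 Discounted case

**Lemma S4.** *Fix $\ell\ge1$. From a coupled system and a rational $\gamma\in(0,1)$, one can compute in polynomial time a bandit with $X_i\subseteq\mathcal S_i$, and rationals $\theta_0$, $\alpha>0$ and $\beta\in(0,1)$, such that*

$$
v^*_\gamma(x;\ell)=\theta_0-\alpha\,C_\beta(x)\qquad\text{for all }x\in X.
$$

*Moreover:*

1. *$|\mathcal S_i|\le|X_i|\,(1+\ell(1+2^d\Delta))$;*
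2. *$1/\alpha\le\mathrm{poly}(n,m)/(\gamma(1-\gamma)^3)$;*
3. *$\beta\ge\gamma^{\ell+1}/2$ and $1-\beta\le2(\ell+1)(1-\gamma)$;*
4. *if no arm offers a prize at $x\in X$, the optimal actions are exactly the minimizers of $C_\beta(x^{i\leftarrow Y_i})$.*

*Proof.* Apply Lemma S2 with $\eta=\delta^d(1-\gamma)/(2Lm)$, and set

$$
\lambda=\gamma^{\ell+1},\qquad\kappa=\frac{(1-\gamma)^2}2,\qquad\zeta=\frac{\eta}{1-\lambda+\lambda\rho},\qquad\beta=\frac{\lambda\rho}{1-\lambda+\lambda\rho}.
$$

Since $1-\lambda+\lambda\rho\in[1/2,1]$, item 3 holds.

**Arms.** Arm $i$ has *idle* states $u\in X_i$ and *busy* states $(u,j,k)$, where $j\in\{0\}\cup H_i$ and $k\in[\ell]$.

- An idle state $u$ pays $0$, draws an offer $(J,Y)$ and moves to $(Y,J,\ell)$.
- A busy state $(u,j,k)$ pays a base reward $1$ and a bonus $\kappa w_j\mathbf 1\{k=\ell\}$. It moves to $(u,j,k-1)$, or to $u$ when $k=1$.

This gives item 1.

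**Busy arms come first.** Let the load $\Lambda$ be the sum of the counters $k$ of the busy arms. Put

$$
U(\Lambda)=\frac1{1-\gamma}-\frac{\gamma^\Lambda}{1-\lambda}.
$$

A busy pull lowers the load by one, and an idle pull raises it by $\ell$. We have

$$
1+\gamma U(\Lambda-1)=U(\Lambda),\qquad\gamma U(\Lambda+\ell)=U(\Lambda)-(1-\gamma^\Lambda).
$$

By telescoping, the discounted base reward of any trajectory equals

$$
U(\Lambda_0)-\sum_{t:\text{ idle pull}}\gamma^t(1-\gamma^{\Lambda_t}).
$$

Suppose $\Lambda_0\ge1$. Starting with an idle pull yields a total return of at most

$$
U(\Lambda_0)-(1-\gamma)+\frac\kappa{1-\gamma}<U(\Lambda_0).
$$

Always preferring a busy arm yields at least $U(\Lambda_0)$. So, whatever the look-ahead shows, an idle pull is strictly suboptimal while some arm is busy.

From $x\in X$, we may therefore restrict attention to policies that act in *rounds* of $\ell+1$ pulls of one arm. Their return is

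$$
U(0)+\kappa\gamma\sum_{k\ge0}\lambda^kw^{(k)},
$$

where $w^{(k)}$ is the prize accepted in round $k$.

**Value of the rounds.** Put $W=\mu/(1-\lambda)-\zeta C_\beta$. By (S1), the function $f=\lambda\zeta C_\beta$ has span at most

$$
\frac{\zeta m}{1-\beta}=\frac{\eta m}{1-\lambda}\le\frac1{2L}.
$$

Apply Lemma S3, and then use $\lambda\zeta\rho=\eta\beta$ and $\eta+\lambda\zeta(1-\rho)=\zeta$:

$$
\begin{aligned}
\mathbb E\max_i\{w_{J_i}+\lambda W(x^{i\leftarrow Y_i})\}
&=\frac\mu{1-\lambda}-\eta\,(\Phi+\beta\mathcal TC_\beta)(x)-\lambda\zeta(1-\rho)C_\beta(x)\\
&=W(x).
\end{aligned}\tag{S2}
$$

Let $x^{(k)}$ be the configuration at the start of round $k$, and let $Z_k$ be the realized maximum in (S2) at that round. If the round starts at time $t$, the agent has seen nothing beyond $\Theta_{t+\ell-1}$. Its choice determines $x^{(k+1)}$, and the next offers are read from the independent table $\Theta_{t+\ell+1}$. Hence, given the agent's information and choice at time $t$, the expectation of $Z_{k+1}$ is $W(x^{(k+1)})$.

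We also have $w^{(k)}+\lambda W(x^{(k+1)})\le Z_k$, with equality exactly for maximizing choices. Summing over rounds shows that, given the initial tree, the expectation of $\sum_k\lambda^kw^{(k)}$ is at most $Z_0$. Maximizing choices attain $Z_0$, and any other first choice falls strictly short. This proves item 4.

Since $\mathbb EZ_0=W(x)$, we obtain $v^*_\gamma(x;\ell)=U(0)+\kappa\gamma W(x)$. Take $\theta_0=U(0)+\kappa\gamma\mu/(1-\lambda)$ and $\alpha=\kappa\gamma\zeta$. Item 2 follows from $\alpha\ge\kappa\gamma\eta$. ∎

### S2.2 Average-reward case

**Lemma S5.** *In the setting of Lemma S1, let $\eta=\delta^d/(4LmD)$. One can compute in polynomial time a rational $\mu$ and a bandit with irreducible arms and $|\mathcal S_i|\le|X_i|(1+2^d\Delta)$, such that $g^*(s;1)=\mu-\eta c^*$ for all $s$.*

*Proof.* Apply Lemma S2. Arm $i$ has states $(u,j)\in X_i\times(\{0\}\cup H_i)$. State $(u,j)$ pays $w_j$, draws an offer $(J,Y)$ at $u$, and moves to $(Y,J)$. A prize is thus paid at the next pull of the same arm.

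The arm can follow any path of $K_i$ with $J=0$, and it can move from $(u,0)$ to $(u,j)$ for any $j\in H_i$. It is therefore irreducible.

For $s=(x_i,j_i)_{i\in[n]}$, put $\bar h(s)=\sum_iw_{j_i}-\frac\eta\rho h(x)$. Pulling arm $i$ leads to a state $s'_i$ with

$$
r(s,i)+\bar h(s'_i)=\sum_kw_{j_k}+w_{J_i}-\frac\eta\rho\,h(x^{i\leftarrow Y_i}).
$$

The function $f=\eta h/\rho$ has span at most $2\eta mD\le1/(2L)$. By Lemmas S3 and S1,

$$
\mathbb E\max_i\{r(s,i)+\bar h(s_i')\}=\bar h(s)+\mu-\eta\,(\Phi+\mathcal Th-h)(x)=\bar h(s)+\mu-\eta c^* .
$$

Every policy therefore satisfies

$$
\mathbb E\,[r(s_t,a_t)+\bar h(s_{t+1})-\bar h(s_t)]\le\mu-\eta c^*,
$$

with equality for the maximizing policy. Average over $t$ and use that $\bar h$ is bounded. ∎

## S3 Proof of Theorems 1 and 2

**Membership.** An augmented state lists $1+n+\dots+n^\ell$ product states. The augmented MDP can therefore be written down in time $2^{\mathrm{poly}(N)}$. Linear programming solves it under either criterion (Puterman, 1994, Chapters 6 and 9).

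**Input instance.** A *circuit game* consists of a Boolean circuit $\Gamma$ and an initial memory word $\omega^0$. At each stage, the player chooses a bit $e$, and then a fair bit $e'$ is drawn and shown. The circuit maps $(\omega,e,e')$ to a new memory and a flag. The stage *fails* if the flag is $0$.

We use two standard results.

- For space-constructible $s(k)\ge\log k$, alternating space $O(s)$ equals deterministic time $2^{O(s)}$ (Chandra et al., 1981).
- Every language in PSPACE has a polynomial-time public-coin interactive proof with perfect completeness and soundness error at most $1/2$ (Shamir, 1992).

**Lemma S6.** *Let $\mathcal L\in\mathrm{EXPTIME}$. From an input of length $k$, one can compute in polynomial time a circuit game and an integer $T$ such that the following hold with $\pi_0=2^{-T}$.*

- *(YES case) Some strategy never fails from $\omega^0$.*
- *(NO case) From every memory, every strategy fails within $2T$ stages with probability at least $\pi_0$.*

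*If $\mathcal L\in\mathrm{DTIME}(2^{O(k)})$, the circuit can have size $O(k)$. If $\mathcal L\in\mathrm{PSPACE}$, one can instead take $T=\mathrm{poly}(k)$ and $\pi_0=1/2$.*

*Proof.* Take a one-tape alternating machine for $\mathcal L$ that uses polynomial space $s\ge k$. We may assume that binary existential and universal moves alternate and that halting configurations are absorbing. Let $T=2^{O(s)}$ be a power of two exceeding the number of configurations.

The memory holds a configuration and a counter modulo $T$. The word $\omega^0$ holds the initial configuration and counter $0$. A stage performs the existential move $e$ and the universal move $e'$, and increments the counter. Malformed configurations are updated arbitrarily. When the counter wraps around, the flag records whether the configuration is accepting, and the memory is reset to $\omega^0$. At all other stages the flag is $1$.

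In the YES case, the player can force acceptance before every reset. In the NO case, a reset occurs within $T$ stages from any memory. During the next $T$ stages, the fair bits agree with a universal strategy preventing acceptance with probability $2^{-T}$.

If the control state is stored at the head's cell, the update, the counter and the reset all have circuits of size $O(s)$. This gives the linear size bound.

For $\mathcal L\in\mathrm{PSPACE}$, let the configuration be the transcript of the interactive proof, exchanged bit by bit and padded to $T$ stages. At the reset, the flag is the verifier's decision. ∎

### Step 1: Construction of the coupled system

At a constant-factor cost in size, we may assume that $\Gamma$ has fan-in and fan-out at most two and that its outputs are distinct gates.

**Registers.** There is one component, called a register, for each memory bit, for each gate, for $e$ and for $e'$. Its states are $\{0,1,\mathsf a,\mathsf b\}$. The register $e'$ moves by

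$$
0\to\mathsf a,\qquad1\to\mathsf a,\qquad\mathsf a\to\mathsf b,\qquad\mathsf b\to0\text{ or }1\text{ with probability }\tfrac12\text{ each}.
$$

Every other register follows the cycle $0\to\mathsf a\to1\to\mathsf b\to0$.

**Program.** An instruction is either $\mathsf{allow}(z,Z)$, for a register $z$ and a set of states $Z$, or a $\mathsf{test}$ of a relation among at most three registers. A test is false if one of its registers is not Boolean. Define the macros

$$
\begin{aligned}
\mathsf{set}(z)&:\quad\mathsf{allow}(z,\{0,\mathsf a,1\});\ \ \mathsf{allow}(z,\{1,\mathsf b,0\}),\\
\mathsf{toss}&:\quad\mathsf{allow}(e',\{0,1,\mathsf a\});\ \ \mathsf{allow}(e',\{\mathsf a,\mathsf b\});\ \ \mathsf{allow}(e',\{\mathsf b,0,1\}).
\end{aligned}
$$

The program is the following cyclic list of $M=O(|\Gamma|)$ instructions.

1. A test that is always true.
2. $\mathsf{set}(e)$, then $\mathsf{toss}$.
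3. For each gate $z$ in topological order: $\mathsf{set}(z)$, then a test that $z$ is correctly computed from its inputs.
4. A test that the flag gate equals $1$.
5. For each memory bit $z$: $\mathsf{set}(z)$, then a test that $z$ equals the corresponding output gate.

**Program counter.** Add components $p_1,\dots,p_M\in\mathbb Z_3$, each moving by $p\to p+1$. In $\mathbb Z_3$, define

$$
\partial_j=p_j-p_{j+1}\quad(j<M),\qquad\partial_M=p_M-p_1+1 .
$$

Instruction $j$ is *active* if $\partial_j\ne0$. Since $\sum_j\partial_j=1$, at least one instruction is always active.

**Cost.** Let $\Phi$ be the sum of four nonnegative integers:

- the number of active instructions, minus one;
- the number of active tests that are false;
- the number of active instructions $\mathsf{allow}(z,Z)$ with $z\notin Z$;
- the number of non-Boolean registers $z$ for which no $\mathsf{allow}(z,\cdot)$ is active.

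Each register has a single macro, and its instructions are consecutive. Every indicator counted above therefore depends on at most five components, and every component occurs in boundedly many indicators.

Expanding each indicator over its satisfying assignments gives a coupled system with $d=5$, $\Delta=O(1)$, $|X_i|\le4$ and $n,m=O(|\Gamma|)$. All its kernels are irreducible, and we may take $D=6n$.

In the initial configuration $x^0$, only instruction 1 is active, the memory is $\omega^0$, and all other registers are $0$.

### Step 2: Legal moves

Call $x$ *legal* if $\Phi(x)=0$. A legal configuration has exactly one active instruction $j$, and $\partial_j=1$. We describe the moves that preserve legality.

**Counter.** Moving $p_k$ lowers $\partial_{k-1}$ and raises $\partial_k$ by one, with cyclic indices. For $k=j+1$, this advances the program to instruction $j+1$. For any other $k$, both $\partial_{k-1}$ and $\partial_k$ become nonzero, which is illegal.

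**Registers.** Moving a Boolean register makes it non-Boolean. So only the register named in an active $\mathsf{allow}(z,Z)$ can move, and it must stay in $Z$. No such $Z$ contains a walk with three edges. Legal play therefore advances the program at least once every three moves.

**Macros.** A macro can be left only when its register is Boolean. The macro $\mathsf{set}(z)$ lets the controller reach either bit from either bit.

In $\mathsf{toss}$, the second instruction can be entered only with $e'=\mathsf a$, and the third only with $e'=\mathsf b$. At that point the only legal move is to move $e'$, whichever bit is on display. After that, the only legal move is to advance. Thus a legal controller must accept a fresh fair bit, drawn after $e$ was fixed.

The tests force every other register to take its correct value. A complete legal pass through the program is therefore one non-failing stage of the circuit game, and it takes at most $3M$ moves. Conversely, every non-failing stage can be played as a legal pass.

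### Step 3: Soundness

Consider the NO case, any initial configuration and any controller. Put $R=3M(2T+1)+1$.

Suppose the first $R$ configurations are all legal. Then instruction 1 becomes active within $3M$ moves, at which time all registers are Boolean. The play then completes $2T$ passes.

The controller induces a strategy in the circuit game. The fair bit of a stage is the draw of $e'$ in the first round in which the third instruction of $\mathsf{toss}$ is active. All other draws serve as private randomness, and the strategy is completed arbitrarily after an illegal move. By Lemma S6, the first $R$ configurations are all legal with probability at most $1-\pi_0$.

Illegal configurations cost at least $1$. Applying the bound to consecutive blocks of $R$ rounds, and then using Lemma S1, gives

$$
C_\beta(x)\ge\frac{\pi_0\beta^R}{1-\beta^R}\quad\text{for all }x\text{ and }\beta,\qquad c^*\ge\frac{\pi_0}R. \tag{S3}
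$$

### Step 4: Completeness

In the YES case, the controller follows the player's strategy from $x^0$ and stays legal forever. Hence

$$
C_\beta(x^0)=0\quad\text{for all }\beta,\qquad c^*=0. \tag{S4}
$$

### Step 5: Choosing the threshold

For Theorem 1, apply Lemma S4 with initial state $x^0$ and threshold $\theta=\theta_0$. For Theorem 2, apply Lemma S5 with $\theta=\mu$. By (S3) and (S4), the optimal value equals $\theta$ in the YES case and is strictly smaller in the NO case.

Since $d$, $\Delta$ and $|X_i|$ are bounded by absolute constants, the arms have at most $q_0\ell$ states. ∎

### Proof of Corollary 1

By the time hierarchy theorem, some language is decidable in time $2^{3k}$ but not in time $O(2^{2k})$. For this language, Lemma S6 gives circuits of size $O(k)$. The bandits then have $O(k)$ arms, so $|\mathcal S|\le q_0^n\le2^{c_1k}$ for a constant $c_1$ independent of $\gamma$. Also $N=\mathrm{poly}(k)$.

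With $c_0=1/c_1$, the supposed algorithm would decide the language in time $2^k\mathrm{poly}(k)$, a contradiction. ∎

### Proof of Corollary 2

Let $\mathcal L\in\mathrm{EXPTIME}$. In the proof of Lemma S6, use a machine whose first existential bit selects a machine for $\mathcal L$ (bit $1$) or for its complement (bit $0$). The player can avoid failure forever if and only if its first bit is the correct answer.

Let $x$ agree with $x^0$, except that $e=1$ and the active instruction is the second one of $\mathsf{set}(e)$. There are exactly two legal moves from $x$. Advancing the program commits to $e=1$, and moving the register $e$ commits to $e=0$.

The correct move leads to a configuration with $C_\beta=0$. Every other move leads to one with $C_\beta>0$, by Step 2. Give the agent the state $x$ and any possible look-ahead tree in which no arm currently offers a prize. By item 4 of Lemma S4, its optimal action is unique and decides membership in $\mathcal L$. The last assertion follows from $\mathrm P\ne\mathrm{EXPTIME}$. ∎

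## S4 Proof of Theorem 3

**Lower bounds.** Let $\mathcal L\in\mathrm{PSPACE}$. Run the construction of Appendix S3 with $\pi_0=1/2$ and polynomial $T$, so that $R$ is polynomial.

For the average reward, (S3), (S4) and Lemma S5 give a gain of $\mu$ in the YES case and at most $\mu-\eta/(2R)$ in the NO case. Here $1/\eta$ is polynomially bounded.

For the discounted return, take $1-\gamma=1/(4(\ell+1)R)$. Item 3 of Lemma S4 gives $1-\beta\le1/(2R)$, so $\beta^R\ge1/2$. The value is $\theta_0$ in the YES case and at most $\theta_0-\alpha/2$ in the NO case. By item 2, $1/\alpha$ is polynomially bounded.

In both cases, accuracy equal to a third of the gap decides $\mathcal L$.

**Upper bound.** Truncating the discounted return at a polynomial horizon changes it by at most $\varepsilon/2$. Evaluate the finite-horizon Bellman recursion of the augmented MDP depth-first. The recursion has polynomial depth, and augmented states and intermediate rationals have polynomial length. This uses polynomial space. ∎

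## S5 Proof of Theorem 4

**Upper bound.** Fix $\gamma$ and consider an MDP with bounded rewards and $n$ actions. For $\varepsilon\le1/2$, sparse sampling estimates the optimal value of a given state within $\varepsilon$, with probability at least $1-\varepsilon$, using $(n/\varepsilon)^{O(\log(1/\varepsilon))}$ simulator calls (Kearns et al., 2002).

The augmented MDP can be simulated in polynomial time. Averaging the bounded estimates over $O(\varepsilon^{-2})$ sampled initial trees gives error $O(\varepsilon)$ with probability at least $2/3$. After rescaling $\varepsilon$, the running time is $N^{O(\log N)}$.

**Lower bound.** By the sparsification lemma (Impagliazzo et al., 2001), the hypothesis implies that no bounded-error algorithm decides 3-SAT instances with $k^2$ clauses in time $2^{o(k^2)}$.

We use the standard grouped reduction to independent set. Split the clauses into $k$ groups of $k$. For each group, create one vertex for every consistent choice of one literal from each of its clauses. Join two vertices if they belong to the same group or contain opposite literals.

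The resulting graph $(V,E)$ has at most $k3^k$ vertices, and we may assume it is nonempty. Its independence number $k^\star$ is at most $k$, with equality exactly when the formula is satisfiable.

Create one component per vertex, with states $\{0,1\}$, both of which move to $1$. Put

$$
\Phi(x)=\sum_{\{u,v\}\in E}x_ux_v-\sum_{v\in V}x_v .
$$

Deleting one endpoint of each edge within the support of $x$ leaves an independent set, so $-\Phi(x)\le k^\star$. After $t$ moves from $x=0$, we also have $-\Phi(x)\le t$.

The controller attains $\min(t,k^\star)$ at every $t$ by switching on a maximum independent set and then repeatedly moving one of its vertices. Hence

$$
C_\beta(0)=-\sum_{t\ge0}\beta^t\min(t,k^\star)=-\frac{\beta+\beta^2+\dots+\beta^{k^\star}}{1-\beta}.
$$

Apply Lemma S4. If the formula is satisfiable, the value of the bandit is the known rational

$$
\theta_0+\alpha\,\frac{\beta+\dots+\beta^k}{1-\beta}.
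$$

Otherwise it is smaller by at least $\alpha\beta^k\ge\alpha(\gamma^{\ell+1}/2)^k\ge2^{-O(k)}$.

Accuracy equal to a third of this bound therefore decides satisfiability. The instance is built in time $2^{O(k)}$ and has length $N\le2^{O(k)}$. An algorithm running in time $N^{o(\log N)}$ would decide the formula in time $2^{o(k^2)}$, contradicting the hypothesis. ∎
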